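# RANKTOPP: TOP-p SPARSE ATTENTION WITHOUT CALIBRATION VIA MAX-PRODUCT NORMALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Top-p sparse attention must decide where to cut a ranked list of tokens. Trained indexers rank well but misjudge cumulative mass, which has motivated calibrating them. Yet attention already computes the exact logits of every token it reads. We ask how many extra reads are needed to find the cut from the ranking alone, with no slack in $p$, and determine the answer up to constant factors. With a correct ranking of $n$ tokens and one head, it is $\Theta(n^{2/5})$. Indexers, however, rank by an average over heads, and this average depends on unknown softmax normalizers. For any fixed number $H\ge2$ of heads, the answer becomes $\Theta(n^{4/7})$, while deterministic selectors need $\Theta(n)$. Our selector, RankTopP, estimates the normalizers by maximizing their product over a confidence ellipsoid. This beats the Monte Carlo rate even though no individual head need be sorted. We also give tight bounds for every bounded level of ranking error, and determine how small the indexer's KL loss must be before its probabilities help.

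## 1 INTRODUCTION

Long-context language models increasingly restrict attention to a subset of their history. In DeepSeek Sparse Attention (DSA; DeepSeek-AI, 2025), a small indexer ranks the tokens, and all heads attend to the first $k$. Top-p selection replaces the fixed $k$ by a target share $p$ of attention mass, so it must also determine where the ranked list should end.

CaliTopP (Anonymous, 2026) shows that this second task is the weak point. In one of its measurements, ranking errors enlarge the budget by a factor of 1.05, against 4.4 for errors in cumulative mass. It also constructs a correctly ranked, KL-optimal indexer whose budget is too large by a factor $\Omega(n^{1/4})$. Its remedy is to train the indexer toward $n^*$, the length of the shortest ranked prefix with true mass at least $p$. This target is computed from dense attention and is therefore used only in training.

We ask whether $n^*$ can be found at inference instead. **Given only the ranking, how many tokens beyond $n^*$ must be read to retain true mass $p$?** There are three obstacles. ❶ On a diffuse tail, a mass error $\varepsilon$ costs about $\varepsilon n$ tokens, so constant accuracy is not enough. ❷ The ranking sorts the average of the heads, and each head may fluctuate along it. ❸ That average cannot be evaluated even on a token that has been read, because its coefficients are the unknown normalizers.

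RankTopP turns the third obstacle into a source of information. The normalizers are both the sums to be estimated and the coefficients that make the list sorted, and this coincidence constrains them.

Our contributions are as follows:

- We determine the optimal number of extra reads for every fixed number of heads and every bounded ranking error. Under a correct ranking, the exponent jumps from $2/5$ to $4/7$ at the second head and then stays there.
- Under a correct ranking, we estimate all normalizers to relative error $\varepsilon$ from $O(\varepsilon^{-4/3}\log n)$ reads, improving the Monte Carlo exponent $2$. The exponent $4/3$ is optimal.
- For several heads and a correct ranking, we show that the indexer's probabilities do not improve the worst-case order until its KL loss falls below order $n^{-6/7}$.

## 2 Related Work

### 2.1 Sparse Attention with a Mass Target

Tactic (Zhu et al., 2025) is closest to our setting. It ranks tokens approximately and places the top-p cut by fitting a curve to sampled logits, without a guarantee of reaching the target. vAttention (Desai et al., 2025) samples the unselected tokens uniformly and estimates each normalizer at the Monte Carlo rate.

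Two recent methods give finite-sample guarantees using numerical bounds on the unread scores. Luo et al. (2026) certify retained mass deterministically. Li (2026) certifies the attention output and shows that order $\varepsilon^{-2}$ value reads is optimal for that task. Our selector receives no bounds on the unread scores, only their order after averaging over heads.

### 2.2 Summing a Sorted List

From $m$ evaluations, a bounded monotone function can be integrated with error $\Theta(m^{-1})$ deterministically (Kiefer, 1957) and $\Theta(m^{-3/2})$ by adaptive random sampling (Novak, 1992). Gaillard et al. (2023) give instance-dependent refinements. Our one-head exponents come from combining these rates with a stopping rule. The multi-head problem is different because the monotone function cannot be evaluated, and we know of no earlier treatment of it.

We borrow geometric cells from Birgé (1987), sensitivity-based allocation from Langberg and Schulman (2010), and random-sign lower bounds from Bakhvalov (1959). The product maximizer of a convex set is the bargaining solution of Nash (1950). Stopping a ranked review at a recall target is also studied in document retrieval (Cormack and Grossman, 2016).

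## 3 Why Several Heads Change the Cost of a Cut

**Setting.** Fix a query and number the tokens $1,\dots,n$ in the indexer's order. Token $i$ has an unknown vector $w_i\in\mathbb R_{>0}^H$ of exponentiated logits, one per head. As in DSA, the teacher is the head average

$$a_i=\frac1H\sum_{h=1}^H\frac{w_{i,h}}{Z_h},\qquad Z=\sum_{i=1}^n w_i. \tag{1}$$

Write $[k]=\{1,\dots,k\}$, $a(S)=\sum_{i\in S}a_i$, and $n^*=\min\{k:a([k])\ge p\}$. The ranking has *error* $\eta\ge0$ if

$$a_j\le\Gamma a_i\quad\text{for all }i<j,\qquad \Gamma=1+\eta. \tag{2}$$

A correct ranking has $\eta=0$, and $n^*$ is then the teacher's own top-p budget. Some condition of this kind is needed, since otherwise any unread token could hold almost all the mass.

A *selector* knows $n,H,p,\eta$. It adaptively reads vectors $w_i$ and stops with a set $R$ of read tokens. It has *overhead* $E$ if, on every input satisfying Eq. 2, with probability at least $2/3$,

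$$a(R)\ge p\qquad\text{and}\qquad |R|\le n^*+E.$$

Throughout, $p\in(0,1)$, $H$, and an upper bound $\eta_0$ on $\eta$ are fixed. Constants may depend on these three quantities, but not on $n$ or $\eta$. The next two paragraphs are informal; proofs are in Appendix A.

**From Mass Error to Tokens.** Suppose $m$ reads determine prefix masses to within $\varepsilon(m)$. A safe selector overshoots by that much mass, so its overhead is about $m+n\varepsilon(m)$. Balancing the terms gives $n^{2/3}$ at the Monte Carlo rate and $n^{2/5}$ at Novak's rate.

**What the Ranking Reveals.** With several heads, sampling places $Z$ in a region of relative diameter $m^{-1/2}$. Under a correct ranking, this region has thickness only $m^{-3/2}$ in the direction $(1/Z_h)_h$, because that combination of heads is sorted. The direction is unknown, but it is the gradient of $\sum_h\log z_h$ at $z=Z$. The region is therefore almost tangent, at $Z$, to a level surface of $\prod_hz_h$. Maximizing the product locates $Z$ to within the square root of the thickness, which is $m^{-3/4}$. Balancing $m$ against $nm^{-3/4}$ gives $n^{4/7}$.

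## 4 RankTopP

RankTopP alternates between estimating $Z$ (§4.1, §4.2) and extending the prefix it has read (§4.3).

### 4.1 Stratified Reads

Suppose $[k]$ has been read, $a_i\le1/t$ for all $i>k$, and $m\le t$ is a positive integer. Split the remaining tokens into consecutive cells. The cell starting at token $k+y$ has length $\lceil(y+t)/m\rceil$, with the last cell truncated. Let cell $j$ have length $\ell_j$, and read its first and last tokens $i_j$ and $i_j'$.

By Eq. 2, $a$ varies within cell $j$ by at most $\Delta_j=\Gamma a_{i_j}-a_{i_j'}/\Gamma$. The vector $(\ell_j\Delta_j)_j$ is unknown. However, taking $\lambda_h=1/(HZ_h)$ shows that it lies in the known subspace

$$\mathcal U=\Big\{\big(\ell_j\,\lambda^\top(\Gamma w_{i_j}-w_{i_j'}/\Gamma)\big)_j:\lambda\in\mathbb R^H\Big\}.$$

Set $\omega_j=\max\{u_j:u\in\mathcal U,\ \|u\|_1\le1\}$, and draw $n_j=1+\lfloor m\omega_j\rfloor$ tokens independently and uniformly from cell $j$. If draw $s$ returns token $i$ of cell $j$, put $X_s=(\ell_j/n_j)w_i$. An unbiased estimate of $Z$ is

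$$Y=\sum_{i\le k}w_i+\sum_sX_s.$$

### 4.2 Max-Product Normalization

Repeat the draws independently to obtain $X_s'$, and let $V_s=X_s-X_s'$. Define

$$\mathcal C=\Big\{Y+\sum_sc_sV_s:\|c\|_2^2\le16H\Big\},\qquad \hat z=\arg\max_{z\in\mathcal C,\ z\ge0}\ \prod_hz_h. \tag{3}$$

Let $\psi(m)=(m^{-1}+\eta)m^{-1/2}$. We output $\hat Z=\hat z$ if $H\ge2$ and $\psi(m)\le1/m$, and $\hat Z=Y$ otherwise. For a sufficiently large constant $K$, the relative accuracy will be

$$\varepsilon(m)=\begin{cases}K\psi(m),&H=1,\\ K\min\{\psi(m)^{1/2},\,m^{-1/2}\},&H\ge2.\end{cases} \tag{4}$$

Write $\hat a$ for Eq. 1 with $\hat Z$ in place of $Z$.

### 4.3 Stopping Rule

Let $\beta\in(0,1)$ be the allowed failure probability, and let $m_0$ be the least positive integer with $\varepsilon(m_0)\le(1-p)/(8\Gamma)$. Set

$$m_r=2^rm_0,\quad \varepsilon_r=\varepsilon(m_r),\quad t_0=m_0,\quad t_{r+1}=\frac{m_r}{4\Gamma\varepsilon_r},\quad T=\frac{4n}{1-p}.$$

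The selector begins by reading a prefix of length $k=\lceil\Gamma m_0\rceil$, and it stops whenever the prefix reaches $n$. For $r=0,1,\dots$, while $t_r\le T$, it runs the following phase.

1. Let $\hat Z$ be the coordinatewise median of $\Theta(\log(2T/(\beta t_r)))$ independent estimates with parameters $(m_r,t_r)$.
2. Extend the prefix, if necessary, until $\hat a([k])\ge p-\varepsilon_r$.
3. Extend it by $m_r$ more tokens. Stop if now $\hat a([k])\ge p+\varepsilon_r$.

## 5 GUARANTEES

Define

$$\Phi(n)=\begin{cases}\max\{n^{2/5},(\eta n)^{2/3}\},&H=1,\\ \min\big\{n^{2/3},\ \max\{n^{4/7},(\eta n^2)^{2/5}\}\big\},&H\ge2.\end{cases}$$

**Theorem 1 (Cost of RankTopP).** *Let $N$ be the smallest size of a set with teacher mass at least $(1+p)/2$. With probability at least $1-\beta$, RankTopP returns a prefix of teacher mass at least $p$, and its total number of reads is at most*

$$n^*+C\,\Phi(N)\log^2(en/N)\log(e/\beta).$$

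The selector does not need to know $N$. For a given $N$, its overhead grows only polylogarithmically with context length.

**Theorem 2 (Optimal overhead).** *For all sufficiently large $n$ and all $\eta\in[0,\eta_0]$:*

*(i) The least overhead of a randomized selector is $\Theta(\Phi(n))$.*

*(ii) The least overhead of a deterministic selector is $\Theta(\sqrt n+\eta n)$ if $H=1$, and $\Theta(n)$ if $H\ge2$.*

Table 1: Optimal overhead in the main cases of Theorem 2.

| Ranking | Heads | Deterministic | Randomized |
|---|---|---|---|
| Correct | $1$ | $n^{1/2}$ | $n^{2/5}$ |
| Correct | $\ge2$ | $n$ | $\boldsymbol{n^{4/7}}$ |
| Constant error $\eta>0$ | any | $n$ | $n^{2/3}$ |

For comparison, take CaliTopP's construction as a one-head input. It has $n^*\sim\sqrt n$, and its KL-optimal indexer selects order $n^{3/4}$ tokens. With the same ranking, RankTopP reads $(1+O(n^{-1/10}))\,n^*$.

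**Theorem 3 (Value of the indexer's probabilities).** *Let $H\ge2$ and let $n$ be large. Suppose the selector is also given $\kappa\ge Cn^{-2}$ and a nonincreasing distribution $\tilde a$ with $\mathrm{KL}(a\|\tilde a)\le\kappa$. The least randomized overhead is then $\Theta(\min\{\Phi(n),n\sqrt\kappa\})$.*

Thus one of two simple policies is always optimal in order: discard the probabilities and run RankTopP, or cut by the probabilities with a safety margin. Under a correct ranking, the switch occurs at $\kappa\asymp n^{-6/7}$.

**Corollary 1 (Normalizers).** *Let $H\ge2$ and $\eta=0$. All $Z_h$ can be estimated to relative error $\varepsilon$, with probability $2/3$, from $O(\varepsilon^{-4/3}\log n)$ reads. If $Cn^{-3/4}\le\varepsilon\le c$, then $\Omega(\varepsilon^{-4/3})$ reads are necessary.*

**Limitations.** These results count reads, and exclude the cost of ranking and of the convex programs in §4. We have not optimized the dependence on $H$, and we report no experiments. Eq. 2 bounds every inversion, which is stronger than the aggregate ranking accuracy that CaliTopP measures.

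## 6 Conclusion

A ranking with bounded error suffices for exact top-p selection at sublinear extra cost, however poorly the indexer is calibrated. Averaging over heads makes randomness necessary and, under a correct ranking, raises the exponent from $2/5$ to $4/7$. The optimal overhead when $H$ grows with $n$ remains open.

## REFERENCES

Anonymous. CaliTopP: Natively trainable top-p sparse attention via set-mass calibration. Under review at ICLR 2027, 2026.

N. S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation in *J. Complexity*, 31, 2015.

L. Birgé. On the risk of histograms for estimating decreasing densities. *Ann. Statist.*, 15, 1987.

G. V. Cormack and M. R. Grossman. Engineering quality and reliability in technology-assisted review. In *SIGIR*, 2016.

DeepSeek-AI. DeepSeek-V3.2: Pushing the frontier of open large language models. arXiv:2512.02556, 2025.

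A. Desai et al. vAttention: Verified sparse attention. arXiv:2510.05688, 2025.

P. Gaillard, S. Gerchinovitz, and É. de Montbrun. Adaptive approximation of monotone functions. arXiv:2309.07530, 2023.

J. Kiefer. Optimum sequential search and approximation methods under minimum regularity assumptions. *J. SIAM*, 5, 1957.

M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *SODA*, 2010.

R. Li. Certified sparse attention via perturbed retrieval. arXiv:2610.24991, 2026.

J. Luo et al. Certify with cheap keys, attend with exact ones: Shadow-key mass certificates for sparse attention. arXiv:2612.23910, 2026.

J. Nash. The bargaining problem. *Econometrica*, 18, 1950.

E. Novak. Quadrature formulas for monotone functions. *Proc. Amer. Math. Soc.*, 115, 1992.

K. Zhu et al. Tactic: Adaptive sparse attention with clustering and distribution fitting for long-context LLMs. arXiv:2502.12216, 2025.

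## A PROOFS

Logarithms are natural, and $c,C$ denote positive constants that may change between lines.

### A.1 ACCURACY OF THE ESTIMATOR

Multiplying all weights of head $h$ by a positive number leaves $a$, $\mathcal U$, and the sampling distribution unchanged. It multiplies coordinate $h$ of $Z$, $Y$, $\mathcal C$, and $\hat z$ by that number. In this subsection we may therefore assume $Z=\mathbf 1$, so that $\|w_i\|_1=Ha_i$.

**Lemma 1 (Stratification).** *In the setting of §4.1, let $B=4\Gamma H/m$ and $D=\sum_j\ell_j\Delta_j$.*

*(i) The number of reads is $O(m\log(e+n/t))$.*

*(ii) $\|X_s\|_1\le B$ and $\mathbb E\|Y-\mathbf 1\|_2^2\le HB$.*

*(iii) $D\le4\Gamma^2/m+3\Gamma\eta$ and $\operatorname{Var}(\mathbf 1^\top Y)\le H^2D^2/m$.*

*Proof.* **(i) Reads.** The quantity $y+t$ grows by a factor of at least $1+1/m$ from one cell to the next. Hence there are at most $1+2m\log(1+n/t)$ cells.

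It remains to show $\sum_j\omega_j\le H$. Let $d=\dim\mathcal U\le H$, and choose a basis $u^1,\dots,u^d$ of $\ell_1$-unit vectors of $\mathcal U$ that spans the largest volume. By Cramer's rule, every $u\in\mathcal U$ with $\|u\|_1\le1$ has coefficients in $[-1,1]$ in this basis. Thus $\omega_j\le\sum_{b=1}^d|u^b_j|$, and summing over $j$ gives at most $d$.

**(ii) Range.** Let $g_i=\max_{i'\ge i}a_{i'}$ and $g_{n+1}=0$. Then $g$ is nonincreasing, $a_i\le g_i\le\Gamma a_i$, $\sum_ig_i\le\Gamma$, and $g_{k+1}\le1/t$. It follows that $(y+t)g_{k+y}\le2\Gamma$. Since $t\ge m$, every token $k+y$ in cell $j$ satisfies

$$\ell_j\le2(y+t)/m. \tag{5}$$

Hence $\ell_ja_{k+y}\le4\Gamma/m$, which gives $\|X_s\|_1\le B$. By independence,

$$\mathbb E\|Y-\mathbf 1\|_2^2\le\sum_s\mathbb E\|X_s\|_1^2\le B\sum_s\mathbb E\|X_s\|_1\le HB.$$

**(iii) The sorted direction.** Since $\Gamma-\Gamma^{-2}\le3\eta$,

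$$\Delta_j\le\Gamma g_{i_j}-\Gamma^{-2}g_{i_j'}\le\Gamma(g_{i_j}-g_{i_j'})+3\eta g_{i_j'}.$$

We have $\sum_j\ell_jg_{i_j'}\le\sum_ig_i\le\Gamma$. Eq. 5 and summation by parts give

$$\sum_j\ell_j(g_{i_j}-g_{i_j'})\le\frac2m\sum_{y=1}^{n-k}(y+t)(g_{k+y}-g_{k+y+1})=\frac2m\Big(tg_{k+1}+\sum_{i>k}g_i\Big)\le\frac{4\Gamma}m.$$

This proves the bound on $D$. The nonnegative vector $(\ell_j\Delta_j)_j$ lies in $\mathcal U$, so $\ell_j\Delta_j\le\omega_jD\le n_jD/m$. Therefore

$$\operatorname{Var}(\mathbf 1^\top Y)\le H^2\sum_j\frac{(\ell_j\Delta_j)^2}{n_j}\le\frac{H^2D^2}m.\qquad\square$$

**Lemma 2 (Max-product estimate).** *Suppose $\|X_s\|_1\le B$ and $\operatorname{Var}(\mathbf 1^\top Y)\le\nu^2$. If*

$$\delta:=46\sqrt H\,\nu+2048H^2B^2\le1/16,$$

*then $\|\hat z-\mathbf 1\|_2^2\le3\delta$ with probability at least $3/4$.*

*Proof.* **The ellipsoid passes near $Z$.** Let $\Sigma=\operatorname{Cov}(Y)$ and $S=\sum_sV_sV_s^\top$, so that $\mathbb ES=2\Sigma$. Put $\rho=128HB^2$ and $Q=2\Sigma+\rho I$. Since $X_s$ and $X_s'$ are nonnegative, $\|V_s\|_2^2\le2B^2$. By independence,

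$$\mathbb E\big\|Q^{-1/2}(S-2\Sigma)Q^{-1/2}\big\|_F^2\le\sum_s\mathbb E\|Q^{-1/2}V_s\|_2^4\le\frac{2B^2}\rho\operatorname{tr}(2Q^{-1}\Sigma)\le\frac1{64}.$$

Except with probability $1/16$, this Frobenius norm is at most $1/2$, and then $S+\rho I\succeq Q/2$.

Let $\xi=\mathbf 1-Y$. We have $\mathbb E[\xi^\top(Q/2)^{-1}\xi]=\operatorname{tr}(2Q^{-1}\Sigma)\le H$. Outside a further event of probability $1/16$, it follows that $\xi^\top(S+\rho I)^{-1}\xi\le16H$. Set $\zeta=(S+\rho I)^{-1}\xi$ and $c_s=V_s^\top\zeta$. Then

$$\xi=\sum_sc_sV_s+\rho\zeta,\qquad \|c\|_2^2+\rho\|\zeta\|_2^2\le16H.$$

So $z^\circ=\mathbf 1-\rho\zeta$ belongs to $\mathcal C$, and $\|z^\circ-\mathbf 1\|_2^2\le16H\rho=2048H^2B^2$. In particular, every coordinate of $z^\circ$ is at least $3/4$.

**The ellipsoid is thin.** We have $\mathbb E\sum_s(\mathbf 1^\top V_s)^2\le2\nu^2$, so this sum is at most $32\nu^2$ except with probability $1/16$. Both $\hat z$ and $z^\circ$ lie in $\mathcal C$, so Cauchy–Schwarz gives

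$$\mathbf 1^\top(\hat z-z^\circ)\le8\sqrt H\cdot\sqrt{32}\,\nu\le46\sqrt H\,\nu.$$

**The product locates $Z$.** Let $\phi(x)=x-1-\log x\ge0$. From $\phi'(x)=(x-1)/x$ we get $\phi(x)\le(x-1)^2$ for $x\ge1/2$, and $\phi(x)\ge(x-1)^2/3$ for $0<x\le3/2$. Since $\prod_h\hat z_h\ge\prod_hz_h^\circ$,

$$\sum_h\phi(\hat z_h)\le\mathbf 1^\top(\hat z-z^\circ)+\sum_h\phi(z_h^\circ)\le\delta.$$

As $\delta<\phi(3/2)$, every $\hat z_h$ is below $3/2$. The lower bound on $\phi$ then gives the claim. □

**Lemma 3 (Relative accuracy).** *For $K$ large enough, if $\varepsilon(m)\le1/8$, then $\max_h|Z_h/\hat Z_h-1|\le\varepsilon(m)$ with probability at least $3/4$. This inequality implies $|\hat a(S)-a(S)|\le\varepsilon(m)$ for every set $S$.*

*Proof.* It suffices to show $\|\hat Z-\mathbf 1\|_2\le\varepsilon(m)/2$. If $\hat Z=Y$, apply Markov's inequality to Lemma 1(iii) when $H=1$, and to Lemma 1(ii) when $H\ge2$.

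If $\hat Z=\hat z$, Lemma 1 gives $\nu\le C\psi(m)$ and $B^2\le C\psi(m)$. Hence $\delta\le C\psi(m)=C\varepsilon(m)^2/K^2$, and Lemma 2 applies for large $K$. The last assertion follows from Eq. 1. □

### A.2 ANALYSIS OF THE STOPPING RULE

*Proof of Theorem 1.* The integer $m_0$ is bounded by a constant. Also $\varepsilon(m)/\varepsilon(2m)\in[1,2^{3/2}]$ and $m_0^{-3/2}\le\varepsilon_0\le1/(8\Gamma)$. Consequently,

$$t_r\ge m_r,\qquad 2\le t_{r+1}/t_r\le C. \tag{6}$$

**Correctness.** We maintain the invariant that $a_i\le1/t_r$ for all $i>k$ at the start of phase $r$. It holds initially, because Eq. 2 gives $a_i\le\Gamma/k$ for $i>k$.

Given the invariant, Lemma 3 and Hoeffding's inequality show that the median has accuracy $\varepsilon_r$, except with probability $\beta t_r/(2T)$. By Eq. 6, these probabilities sum to at most $\beta$. Assume that no such failure occurs. A stop in step 3 then certifies $a([k])\ge p$.

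Suppose phase $r$ does not stop. The prefix has mass at least $p-2\varepsilon_r$ after step 2, and less than $p+2\varepsilon_r$ after step 3. One of the $m_r$ tokens added in step 3 therefore has mass below $4\varepsilon_r/m_r$. By Eq. 2, every token after the prefix has mass at most $1/t_{r+1}$, which restores the invariant.

In the same situation, a set of $N$ tokens with mass at least $(1+p)/2$ has mass at least $(1-p)/2-2\varepsilon_r\ge(1-p)/4$ outside the prefix. Hence

$$t_{r+1}\le4N/(1-p)\le T. \tag{7}$$

The loop therefore continues until it certifies a prefix or reads all tokens.

**Cost.** Let $r^*$ be the largest $r$ with $t_r\le4N/(1-p)$, or $0$ if there is none. By Eq. 7, no later phase runs. If $r^*\ge1$, then $m=m_{r^*-1}$ satisfies $m\le CN\varepsilon(m)$. By Eq. 4:

- For $H=1$, either $m^{5/2}\le CN$ or $m^{3/2}\le C\eta N$.
- For $H\ge2$, we have $m^{3/2}\le CN$, and also either $m^{7/2}\le CN^2$ or $m^{5/2}\le C\eta N^2$.

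Thus $m_{r^*}\le C\Phi(N)$, and this also holds when $r^*=0$.

Step 2 never extends the prefix beyond $n^*$, because $\hat a([n^*])\ge p-\varepsilon_r$. So the final prefix has length at most $n^*+C+\sum_{r\le r^*}m_r$.

Step 1 of phase $r$ uses $O(m_r\log^2(eT/t_r)\log(e/\beta))$ reads. Since $t_{r^*+1}>N$, Eq. 6 gives $\log(eT/t_r)\le C(r^*+1-r)\log(en/N)$. Summing with $m_r=2^{r-r^*}m_{r^*}$ proves the theorem. □

*Proof of the upper bounds in Theorem 2.* We have $\Phi(N)\le(N/n)^{2/5}\Phi(n)$, and $x^{2/5}\log^2(e/x)$ is bounded on $(0,1]$. Theorem 1 therefore gives the bound in (i).

For (ii), reading everything suffices unless $H=1$ and $\eta$ is below a small constant. In that case use $\hat Z=\sum_{i\le k}w_i+\sum_j\ell_jw_{i_j}$, whose relative error is at most $D$. The proof of Theorem 1 applies with $\varepsilon(m)=K(m^{-1}+\eta)$. The inequality $m\le CN\varepsilon(m)$ now gives $m\le C(\sqrt N+\eta N)$, and the logarithms are absorbed as before. □

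### A.3 A STAIRCASE WITH HIDDEN SIGNS

We use a standard bound for approximate majority and include its proof.

**Lemma 4 (Hidden signs).** *Let $M\ge64$ be an even square, and let $\sigma\in\{\pm1\}^M$ have sum $\pm2\sqrt M$. Determining the sign of the sum with probability $2/3$ requires at least $M/126$ queries.*

*Proof.* Draw $\sigma$ uniformly given its sum, and suppose $q<M/126$ distinct coordinates are queried. By symmetry, the answers are draws without replacement. After any history, the probability of $+1$ lies in $[1/4,3/4]$ under both hypotheses, and the two probabilities differ by at most $16/(7\sqrt M)$. Each query thus adds at most $\frac{16}3\cdot\frac{256}{49M}<28/M$ to the KL divergence. By Pinsker's inequality, the total variation distance is at most $\sqrt{14q/M}<1/3$, which rules out success probability $2/3$ under both hypotheses. □

For the lower bounds we may assume $\eta\le1$. Replacing a larger $\eta\le\eta_0$ by $1$ shrinks the input class and changes the claimed bounds only by a constant factor. Put $\tau=1-p$.

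Given $2\le M\le n/2$, split tokens $2,\dots,n$ into $M$ consecutive blocks of length $\ell=\lfloor(n-1)/M\rfloor$ and a remainder, called block $M+1$. Take $\sigma\in\{-1,0,1\}^M$, set $\sigma_{M+1}=0$, and fix $\gamma>0$. For token $i$ in block $j$, define

$$f_i=\frac{3-j/M}F,\qquad x_i=\frac{\gamma\sigma_j}F,\qquad \mu=\sum_{i\ge2}x_i,$$

where $F\in[n,3n]$ makes $\sum_{i\ge2}f_i=1$. Then $\ell/F\in[1/(6M),1/M]$.

Let $\chi=\max\{1/M,\eta\}$. Every teacher below has $a_1$ bounded below by a positive constant, and has a tail of the form

$$a_i=A(f_i+bx_i)\quad(i\ge2),\qquad 0<A\le C,\quad |b|\gamma\le\chi/4. \tag{8}$$

Such a teacher satisfies Eq. 2 for large $n$. Indeed, $Fa_i/A$ is at least $3/4$ and is constant on blocks. Between a block and any later block it increases by at most $\chi/2-1/M\le\eta/2$.

All tail tokens have mass $O(1/n)$. Hence

$$a(R)\ge p\quad\Longrightarrow\quad |R|\ge c\,n\,(p-a_1). \tag{9}$$

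**One head.** Set $w_1=p$ and $w_i=\tau f_i-x_i$, with $\gamma=\tau\chi/4$. Then $Z=1-\mu$, Eq. 8 holds, and $a_1=p/(1-\mu)$.

**Several heads.** Let $\pi=\lfloor H/2\rfloor/H$ and $\theta=p\tau$. Put $\tau_1=\tau+(1-\pi)\theta$ and $\tau_2=\tau-\pi\theta$. Both lie in $(0,1)$, and they satisfy $\pi\tau_1+(1-\pi)\tau_2=\tau$ and $\tau_1-\tau_2=\theta$. Give $\pi H$ heads the weights $u$ and the other heads the weights $v$, where

$$u_1=1-\tau_1,\quad u_i=\tau_1f_i+\frac{x_i}\pi,\qquad v_1=1-\tau_2,\quad v_i=\tau_2f_i-\frac{x_i}{1-\pi}. \tag{10}$$

These are positive when $\gamma$ is below a small constant. The reciprocal normalizers are $\alpha_1=(1+\mu/\pi)^{-1}$ and $\alpha_2=(1-\mu/(1-\pi))^{-1}$. Substituting into Eq. 1 gives

$$a_1=p+\theta\mu+O(\mu^2),\qquad a_i=\big(\tau+O(|\mu|)\big)f_i+(\alpha_1-\alpha_2)x_i, \tag{11}$$

where the coefficient of $f_i$ does not depend on $i$, and $\alpha_1-\alpha_2=O(|\mu|)$. The signs almost cancel in the head average, so they can be much larger than a step of the staircase without disturbing the ranking.

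*Proof of the lower bound in Theorem 2(i).* Take an even square $M\in[\Phi(n)/2,\Phi(n)]$, and take $\sigma$ as in Lemma 4. Then $\mu$ has the sign of $\sum_j\sigma_j$, and

$$\frac{\gamma}{3\sqrt M}\le|\mu|\le\frac{2\gamma}{\sqrt M}.$$

For $H\ge2$, choose $\gamma=c_0\min\{1,(\chi\sqrt M)^{1/2}\}$ with $c_0$ a small constant. Eq. 8 holds because $|b|\gamma\le C\gamma^2/\sqrt M\le Cc_0^2\chi$. We obtain

$$n|\mu|\ge\begin{cases}c\,n\max\{M^{-3/2},\ \eta M^{-1/2}\},&H=1,\\ c\,n\min\big\{M^{-1/2},\ \max\{M^{-3/4},\eta^{1/2}M^{-1/4}\}\big\},&H\ge2.\end{cases}$$

In both cases, $M\le\Phi(n)$ implies $n|\mu|\ge cM$.

If $\mu>0$, then $a_1>p$ and $n^*=1$, so a successful run reads at most $E+1$ tokens. If $\mu<0$, then $p-a_1\ge c|\mu|$. By Eq. 9, a successful run then reads at least $c_1n|\mu|$ tokens, for a constant $c_1>0$.

Suppose $E+1<c_1n|\mu|$. Whether the selector stops within $E+1$ reads then reveals the sign of $\mu$ with probability at least $2/3$. Each read can be simulated by one query to $\sigma$, so Lemma 4 gives $E+1\ge M/126$. In all cases,

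$$E+1\ge c\min\{M,n|\mu|\}, \tag{12}$$

and this is $\Omega(\Phi(n))$. □

*Proof of the lower bounds in Theorem 2(ii).* Run the deterministic selector on the input with $\sigma=0$. Here $a_1=p$, so it reads a set $R$ with $|R|\le E+1$. We change only unread tail tokens, which leaves the run unchanged.

**One head.** Take $M=\lfloor\max\{\sqrt n,\eta n/2\}\rfloor$, so that $n\chi\ge M$. If $|R|\le M/2$, set $\sigma_j=-1$ on every untouched block $j\le M$. Then $\mu\le-\gamma/12$, and Eq. 9 forces $|R|\ge cn\chi\ge cM$.

**Several heads.** Use Eq. 10 with $M=2$ and $x=0$, and suppose $|R|\le n/2-1$. For a small constant $\gamma$, let $y_i=\gamma/F$ on unread tail tokens and $y_i=0$ elsewhere. Then $G=\sum_iy_i\in[\gamma/6,\gamma]$. Define

$$\alpha_1=1+\frac G\pi,\quad \alpha_2=1-\frac G{1-\pi},\qquad u_i'=u_i-\frac{y_i}{\pi\alpha_1},\quad v_i'=v_i+\frac{y_i}{(1-\pi)\alpha_2}.$$

The new weights are positive, and their normalizers are exactly $1/\alpha_1$ and $1/\alpha_2$. The $y_i$ therefore cancel in the new teacher:

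$$a_i'=\pi\alpha_1u_i+(1-\pi)\alpha_2v_i.$$

Its tail is proportional to $f$, so the ranking is still correct. However, $a_1'=p-\theta G$, and Eq. 9 forces $|R|\ge cn$. □

### A.4 PROXY PROBABILITIES AND NORMALIZERS

*Proof of Theorem 3.* **Upper bound.** RankTopP achieves $O(\Phi(n))$ by ignoring $\tilde a$. For the other term, let $\delta=\sqrt{\kappa/2}$. We may assume $\delta\le(1-p)/4$, since otherwise reading everything suffices.

Read the shortest prefix $[k]$ with $\tilde a([k])\ge p+\delta$. Pinsker's inequality gives $a([k])\ge p$ and $a([k-1])<p+2\delta$. Tokens $k,\dots,n$ thus have total mass at least $(1-p)/2$. By Eq. 2, each earlier token has mass at least $(1-p)/(2\Gamma n)$. Tokens $n^*+1,\dots,k-1$ have total mass below $2\delta$, so $k-n^*\le1+4\Gamma\delta n/(1-p)$.

**Lower bound.** In the proof of Theorem 2(i), give the selector $\tilde a_1=p$ and $\tilde a_i=\tau f_i$, which do not depend on $\sigma$. By Eq. 11, $a_i/\tilde a_i=1+O(|\mu|)$ for every $i$. Hence

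$$\mathrm{KL}(a\|\tilde a)\le\sum_i\frac{(a_i-\tilde a_i)^2}{\tilde a_i}\le C\mu^2.$$

If $C\mu^2>\kappa$, decrease $\gamma$ until equality holds. This preserves Eq. 8, and Eq. 12 gives $E+1\ge c\min\{\Phi(n),n\sqrt\kappa\}$. The assumption $\kappa\ge Cn^{-2}$ absorbs the additive $1$. □

*Proof of Corollary 1.* For the upper bound, read the first $m$ tokens, so that all later tokens have mass at most $1/m$. Then apply Lemma 3 with $t=m=\Theta(\varepsilon^{-4/3})$.

For the lower bound, the construction in Eq. 10 with $\gamma=c_0M^{-1/4}$ is valid for every even square $M\in[64,n/2]$. Its first normalizer is $1+\mu/\pi$, with $|\mu|\ge cM^{-3/4}$. Choose $M=\Theta(\varepsilon^{-4/3})$ so that $|\mu|>2\varepsilon$. An estimate with relative error $\varepsilon$ then determines the sign of $\mu$, and Lemma 4 requires $\Omega(M)$ reads. □
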